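# Globally optimal approximation of probabilistic models by automata with failure transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to weight a given deterministic automaton with failure transitions so as to minimize its Kullback-Leibler divergence from a source distribution over strings. The algorithm of Suresh, Roark, Riley and Schogol requires a backoff-complete automaton and is proved to converge to a stationary point. We give an algorithm that needs no backoff-completeness and comes within $\delta$ of the global optimum. Given the expected counts, its running time is almost linear in the size $m$ of the automaton and polylogarithmic in $1/\delta$. We also determine, up to logarithmic factors, how many samples of the source are needed. For an automaton with $n$ states and error $\delta$ per symbol, the number is $m/\delta+n^2/\delta^2$ in general and $m/\delta+\min(n^2,m)/\delta^2$ under backoff-completeness. The lower bounds hold even when the source's next-symbol probabilities can be queried.

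## 1 Introduction

Let $p_s$ be a distribution over finite strings, such as a neural language model, and let $A$ be an unweighted deterministic automaton, called the *topology*. We want weights on $A$ that bring the resulting model as close as possible to $p_s$ in Kullback-Leibler (KL) divergence. For an ordinary automaton it suffices to normalize the expected transition counts. Compact models, including backoff $k$-gram models, also have *failure transitions*, which are followed when a state cannot read the next symbol. One weight then serves many states, and normalizing counts is no longer optimal.

Suresh, Roark, Riley and Schogol [1] treat topologies that are *backoff-complete*: roughly, a state can read directly only symbols that its backoff state can also read directly. They split the objective into one difference-of-convex problem per state and give an iteration that converges to a stationary point. They note that this point might not be globally optimal, and their lower bound on perplexity is conditional on its being so. When the source must be sampled, they show that their count estimates are unbiased and consistent.

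We strengthen each of these guarantees. In the table, $n$ is the number of states, $m$ is the size of $A$, and $\ell$ bounds the length of the source strings. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m$, $\ell$, the inverse accuracy and the inverse failure probability.

| | Suresh et al. [1] | This paper |
|---|---|---|
| Topology | deterministic, backoff-complete | deterministic |
| Solution | stationary point | within $\delta$ of the global optimum |
| Minimization time | no bound on the iterations | $\tilde O(m^{1+o(1)})$ deterministic, $\tilde O(m)$ expected |
| Samples for error $\ell\delta$, backoff-complete | no bound | $\tilde\Theta(m/\delta+\min(n^2,m)/\delta^2)$ |
| Samples for error $\ell\delta$, general | not covered | $\tilde\Theta(m/\delta+n^2/\delta^2)$ |

The general case includes Aho-Corasick automata and pruned models that keep a trigram but drop its bigram suffix. The running time is measured against the compact automaton, although removing failure transitions can increase its size quadratically. The last two rows show that backoff-completeness matters statistically. It keeps the sample size nearly linear in the number of weights, while some other topologies need a quadratic number of samples.

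Section 2 reviews earlier work. Section 3 recasts the problem as a convex one, and Section 4 gives the algorithms (Theorems 1 and 2). Section 5 proves the lower bounds (Theorem 3), and Section 6 concludes.

## 2 Related work

The closest work is [1], which was applied to federated learning in [2]. We know of no later strengthening of its guarantees. Roark et al. [3] re-estimate backoff models under marginal constraints. It is known that log-linear $k$-gram models can be written in backoff form [4, 5], and Lemma 1 is the corresponding statement for arbitrary failure transitions. Svete et al. [6] use aggregation trees to compute path sums without expanding failure transitions, and Lemma 5 is in the same spirit. For nondeterministic topologies, Abe and Warmuth [7] give polynomial sample bounds and show that training is computationally hard.

Our objective is the log-likelihood of a Luce choice model [8]. Its concavity in logarithmic scores is classical [9], and maximizing it is equivalent to matrix scaling [10]. Matrix scaling takes time almost linear in the number of nonzero entries [11], but our matrix can have $\Theta(m^2)$ of them. We reduce the problem to a few minimum-cost flow computations [11, 12, 13] on a network of size $\tilde O(m)$. The reduction draws on iterative refinement [14], on piecewise-linear approximation of convex costs [15, 16], and on the convexity bound behind generalized iterative scaling [17].

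Statistical analyses of choice models, such as [18], usually assume that the model is correct and that its scores are bounded. Neither assumption is available here. Our lower bound adapts the observation of Hazan, Koren and Levy [19] that the logistic loss is nearly linear at large margins, which forces slow rates under misspecification (see also [20]). The exchange of states and transitions in our upper bound is related to reverse logistic regression [21].

Three things are new in this paper. First, we obtain the global optimum for every deterministic topology, in time almost linear in its compact size. Second, we give finite-sample guarantees without assuming that the topology fits the source or that probabilities are bounded below. Third, we prove matching lower bounds, which separate backoff-complete topologies from general ones.

## 3 Theoretical analysis

### 3.1 Probabilistic models and automata

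Let $\Sigma$ be a finite alphabet containing an end symbol $\dashv$. A *source* $p_s$ is a distribution over strings in which $\dashv$ occurs exactly once, at the end. Logarithms are natural.

A topology $A$ has a set $Q$ of $n$ non-final states, one of them initial, and a set $E$ of transitions labeled by symbols. Transitions leaving the same state have distinct labels. The single final state has no outgoing transitions and is entered exactly by the transitions labeled $\dashv$. Each state in $Q$ may also have one failure transition, labeled $\varphi$, to another state in $Q$. As in [1], failure transitions form no cycle. The *size* of $A$ is $m=|Q|+|E|$.

A transition $e\in E$ is *visible* from $q$ if it leaves a state on the failure path from $q$ (including $q$), and no earlier state on that path has a transition with the same label. Let $V(q)$ be the set of transitions visible from $q$, assumed nonempty. Given nonnegative weights and $e\in V(q)$, let $p(e|q)$ be the weight of $e$ times the weights of the failure transitions leading from $q$ to its origin. The weighting is *stochastic* if $\sum_{e\in V(q)}p(e|q)=1$ for all $q\in Q$. The probability of a string is the product of the values $p(e|q)$ along its run. We write $\mathscr P^*(A)$ for the set of models given by stochastic weightings.

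Assume that $A$ accepts every string in the support of $p_s$, and that $p_s$ has finite expected length, so that its entropy $H(p_s)$ is finite. Let $c(q,e)$ be the expected number of steps that start in $q$ and read their symbol on $e$. Grouping the steps of each run gives, as in [1],

$$
D(p_s\|p)=\sum_{q\in Q}\sum_{e\in V(q)}c(q,e)\log\frac1{p(e|q)}-H(p_s). \tag{1}
$$

We measure a model by its excess divergence

$$
\mathcal E(p)=D(p_s\|p)-\inf_{p'\in\mathscr P^*(A)}D(p_s\|p').
$$

### 3.2 Automata as choice systems

A *choice system* consists of finite sets $Q$ of *contexts* and $E$ of *items*, and a nonempty *menu* $V(q)\subseteq E$ for each context. We require each set $S(e)=\{q:e\in V(q)\}$ to be nonempty. A *pair* is a couple $(q,e)$ with $e\in V(q)$. Every topology is a choice system.

For *scores* $\theta\in\mathbb R^E$, define

$$
Z_q(\theta)=\sum_{e\in V(q)}\exp\theta_e,\qquad
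p_\theta(e|q)=\frac{\exp\theta_e}{Z_q(\theta)},\qquad
\lambda_\theta(q,e)=\log\frac1{p_\theta(e|q)}.
$$

We call $\lambda_\theta$ the *loss*. For counts $c\ge0$ on pairs, write $c\cdot f=\sum c(q,e)f(q,e)$. With the *margins* $\gamma_q=\sum_ec(q,e)$ and $C_e=\sum_qc(q,e)$, we have

$$
F_c(\theta):=c\cdot\lambda_\theta=\sum_q\gamma_q\log Z_q(\theta)-\sum_eC_e\theta_e. \tag{2}
$$

This function is convex, and adding a constant to all scores does not change it. Put $\operatorname{ex}_c(\theta)=F_c(\theta)-\inf F_c$.

**Lemma 1.** *For every topology $A$, each $p_\theta$ belongs to $\mathscr P^*(A)$. Conversely, for each $p\in\mathscr P^*(A)$ and $\tau>0$ there is a $\theta$ with $\lambda_\theta\le\log(1/p)+\tau$ on all pairs. Hence $\mathcal E(p_\theta)=\operatorname{ex}_c(\theta)$.*

*Proof.* Give a transition $e$ leaving $q$ the weight $\exp(\theta_e)/Z_q$, and a failure transition from $q$ to $q'$ the weight $Z_{q'}/Z_q$. The products along failure paths telescope to $p_\theta(e|q)$.

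Conversely, add $\epsilon>0$ to every weight of $p$, obtaining positive weights $w$. Let $\pi_q$ be the product of these weights along the entire failure path from $q$. For $e$ leaving $r$, set $\theta_e=\log(w_e/\pi_r)$. The weight of reading $e$ from $q$ is then $\pi_q\exp\theta_e$, so $p_\theta(\cdot|q)$ is obtained by normalizing these path weights. Therefore $p_\theta\to p$ on all pairs as $\epsilon\to0$. The last claim follows from (1). ∎

The infimum need not be attained. The next lemma shows that scores of polynomial magnitude lose little.

**Lemma 2.** *Let $0<\tau<1$ and $G\ge\log(|E|/\tau)$. For every $\theta$, sorting yields a nondecreasing map $\rho$ on its values, with $\rho(a)-\rho(b)\le a-b+\tau$ for $a\ge b$, such that the scores $\theta'_e=\rho(\theta_e)$ satisfy*

$$
\theta'_e\in\tau\mathbb Z\cap[0,|E|G],\qquad \lambda_{\theta'}\le\lambda_\theta+2\tau .
$$

*If the values of $\theta$ lie in $d$ intervals of length $G$, then also $\theta'_e\le2dG$.*

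*Proof.* Translate the smallest value to $0$, and shorten to $G$ every gap between consecutive values that exceeds $G$. Consider

$$
\exp\lambda_\theta(q,e)=\sum_{e'\in V(q)}\exp(\theta_{e'}-\theta_e)\ge1 .
$$

A term grows only if $\theta_{e'}<\theta_e$ and a shortened gap lies between them. Its new value is then at most $\exp(-G)$. So the sum, and hence its logarithm, grows by at most $\tau$. Now round the values down to multiples of $\tau$. This changes differences and losses by at most $\tau$.

For the last claim, the gaps within components of the union of the intervals total at most $dG$, and there are fewer than $d$ other gaps. ∎

The *reverse* of a choice system has contexts $E$, items $Q$ and menus $S(e)$, with the same pairs and counts. For its scores $v\in\mathbb R^Q$, write $W_e(v)=\sum_{q\in S(e)}\exp v_q$, and let $\overline{\operatorname{ex}}_c(v)$ be the excess. For vectors $a\ge0$ and $b>0$, let

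$$
I(a\|b)=\sum_i\bigl(a_i\log(a_i/b_i)-a_i+b_i\bigr)\ge0 .
$$

**Lemma 3.** *For all $\theta$ and $v$,*

$$
\operatorname{ex}_c(\theta)+I\bigl(\gamma\,\big\|\,(\exp(v_q)Z_q(\theta))_q\bigr)
=\overline{\operatorname{ex}}_c(v)+I\bigl(C\,\big\|\,(\exp(\theta_e)W_e(v))_e\bigr).
$$

*Proof.* By (2), each side differs by a constant from

$$
\sum_{\text{pairs }(q,e)}\exp(v_q+\theta_e)-\gamma\cdot v-C\cdot\theta .
$$

Each side has infimum $0$ over $(v,\theta)$, so the two constants agree. ∎

### 3.3 Backoff-complete topologies

Let $L[q]$ be the set of labels leaving $q$, including $\varphi$ if present. A topology is *backoff-complete* if $L[q]\cap\Sigma\subseteq L[r]\cap\Sigma$ whenever $q$ fails directly to $r$, with strict inclusion when $r$ has no failure transition.

We restate the decomposition of [1, Section 3.3] in our terms. The *local system* at a state $r$ has item set $L[r]$. Its contexts are $r$ itself, with menu $L[r]$, and each $q$ that fails directly to $r$, with menu $L[r]\setminus(L[q]\cap\Sigma)$.

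Given local scores $t^r$ for every $r$, let $y_r$ be the distribution on $L[r]$ proportional to $\exp t^r$. Give the transition labeled $x\in\Sigma$ at $r$ the weight $y_r(x)$. Give a failure transition from $q$ to $r$ the weight

$$
\frac{y_q(\varphi)}{1-\sum_{x\in L[q]\cap\Sigma}y_r(x)} .
$$

These are exactly the positive stochastic weightings of $A$, and $y$ is the companion distribution of [1]. Regrouping factors shows that $p(e|q)$ is a product of local choice probabilities, one for each state on the failure path from $q$ to the origin of $e$. Thus

$$
c\cdot\log(1/p)=\sum_{r\in Q}F_{c^r}(t^r), \tag{3}
$$

where $c^r$ counts the local choices made at $r$. Each step of a run makes at most one such choice.

The problem that [1] solves at $r$ is to maximize $-F_{c^r}(\log y)$ subject to $\sum_xy_x=1$ and $y_x\ge\epsilon$, for a fixed $\epsilon>0$.

**Corollary 1.** *Every stationary point of this problem is a global maximum.*

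*Proof.* Let $y$ be stationary and $y'$ feasible. For $u\in[0,1]$, let $y(u)$ be the distribution proportional to $y_x^{1-u}(y'_x)^u$. The normalizer is at most $1$ by Hölder's inequality, so $y(u)$ is feasible. The function $u\mapsto F_{c^r}(\log y(u))$ is convex by (2). Its derivative at $0$ is nonnegative by stationarity, so its value at $1$ is at least its value at $0$. ∎

Let $s_r$ be the total number of contexts, items and omissions in the local system at $r$, where an omission is a couple $(q,x)$ with $x\notin V(q)$. Then $\sum_rs_r\le3m$. Having few omissions gives the loss a useful structure.

**Lemma 4.** *Let $0<\tau\le1/2$. For the local system at $r$ there are finite classes $\mathcal F_1,\mathcal F_2$ of functions on pairs, with values in $[0,B_1]$ and $[0,B_2]$ respectively, such that*

$$
B_i(1+\log|\mathcal F_i|)\le s_r\log^{O(1)}(m/\tau)\qquad(i=1,2)
$$

*up to a constant factor. Any scores $t$ can be replaced, in time $\tilde O(s_r)$, by scores $t'$ with $\lambda_{t'}\le\lambda_t+3\tau$ and $\lambda_{t'}\in\mathcal F_1+\mathcal F_2$.*

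*Proof.* Order the items by decreasing score, breaking ties in a fixed way. Call an item a *leader* if it comes first in some menu. A menu led by the $i$-th leader omits the $i-1$ earlier leaders. Hence, for any scores, there are at most $d=1+\lfloor\sqrt{2s_r}\rfloor$ leaders.

Put $G=\log(m/\tau)$ and

$$
\operatorname{top}(q)=\max_{x\in V(q)}t_x,\qquad
\operatorname{low}(x)=\min_{q\in S(x)}\operatorname{top}(q)\ \ge t_x .
$$

Raise each $t_x$ to $\max\{t_x,\operatorname{low}(x)-G\}$. This leaves $\operatorname{top}$ and $\operatorname{low}$ unchanged. It multiplies each $Z_q$ by at most $1+\tau$, so losses grow by at most $\tau$. Every score now lies within $G$ below the score of a leader. Lemma 2 therefore gives $t'$ with values in $\tau\mathbb Z\cap[0,2dG]$ and $\lambda_{t'}\le\lambda_t+3\tau$.

From now on, $\operatorname{top}$ and $\operatorname{low}$ refer to $t'$. Since $\rho$ commutes with maxima and minima, $0\le\operatorname{low}(x)-t'_x\le G+\tau$. Write $\lambda_{t'}=f_1+f_2$, where

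$$
f_1(q,x)=\operatorname{top}(q)-\operatorname{low}(x),\qquad
f_2(q,x)=\bigl(\log Z_q(t')-\operatorname{top}(q)\bigr)+\bigl(\operatorname{low}(x)-t'_x\bigr).
$$

The function $f_1$ takes values in $[0,2dG]$. It is determined by the leaders of $t'$ and their scores, so there are $\exp(O(dG))$ possibilities for it. The function $f_2$ takes values in $[0,3G]$. It is determined by $t'$, so there are $\exp(O(s_rG))$ possibilities. As $d^2=O(s_r)$, the bound follows.

To compute $\operatorname{top}$ and $\operatorname{low}$, scan the sorted items for each context and the sorted contexts for each item, stopping at the first pair. Each unsuccessful step is an omission. ∎

## 4 Algorithms

By (2), only the margins of $c$ are needed. We first discuss how to obtain them, then minimize (2), and finally control the error caused by sampling.

### 4.1 Counting

Say that a choice system has *size* at most $s$ if its contexts are ordered, each $S(e)$ is given as a disjoint union of intervals, and the numbers of contexts and intervals total at most $s$. The local system at $r$ has size at most $s_r$ in any order.

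**Lemma 5.** *A topology of size $m$ is a choice system of size at most $2m$. The pairs of a choice system of size $s$ can be partitioned into nonempty rectangles $Q_k\times E_k$ with $\sum_k(|Q_k|+|E_k|)=O(s\log s)$. Both constructions take nearly linear time.*

*Proof.* The failure transitions form a forest. List $Q$ in preorder, so that subtrees are intervals. If $e$ leaves $q$ with label $x$, then $S(e)$ is the subtree of $q$ minus the subtrees of the highest proper descendants that have an $x$-transition. Each transition causes at most one such removal, so there are at most $2|E|$ intervals. They are found by sorting the transitions by label and preorder and making one pass with a stack.

For the rectangles, let the $Q_k$ be the dyadic intervals of contexts. Split each given interval into $O(\log s)$ disjoint dyadic intervals, and put $e$ in $E_k$ when $Q_k$ is used for $S(e)$. Discard the empty rectangles. ∎

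With the rectangles, all the sums $Z_q$, or all the sums $W_e$, take $O(s\log s)$ additions. With the intervals sorted by label, the transition that reads a given symbol from a given state is found by binary search. The empirical margins of $N$ strings of length at most $\ell$ therefore take time $\tilde O(m+N\ell)$. The margins of the local systems also involve the counts of the failure transitions. These follow from conservation of counts at each state, working from the leaves to the roots.

For a finite-state source, the exact counts can be found in polynomial time by solving the linear system for the expected visits in the product automaton. Theorem 1 takes the margins as input.

### 4.2 KL divergence minimization

We use the following results as black boxes. Consider a minimum-cost flow problem with $M$ vertices and arcs, and with integer capacities, costs and demands of magnitude at most $W\ge2$.

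- An exact optimum can be found deterministically in time $M^{1+o(1)}\log^2W$ [12, Theorem 1.1].
- An exact optimum can be found in expected time $M\log^{O(1)}(M+W)$ [13, Theorem 2.1]. This is a recent preprint, and only our $\tilde O(m)$ expected time bound depends on it.

Fix a choice system of size $s$, an integer $R\ge1$, and nonnegative vectors $\gamma,C$ with $\|\gamma\|_1+\|C\|_1\le\Lambda$, where $\Lambda\ge1$. They need not be exact margins. Let $F$ be the right-hand side of (2), and let $F^*$ be its minimum over the box $[0,R]^E$. The function $F$ is $\Lambda$-Lipschitz in the maximum norm.

At a point $\theta$ of the box we form a network. Its vertices are the contexts, the items and the rectangles. It has an arc $q\to k$ for each $q\in Q_k$ and an arc $k\to e$ for each $e\in E_k$. Let $M=O(s\log s)$ be the number of vertices and arcs. With $a_q=\gamma_q/Z_q(\theta)$ and $b_e=\exp\theta_e$, the arc weights are

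$$
\omega_{qk}=a_q\sum_{e\in E_k}b_e,\qquad \omega_{ke}=b_e\sum_{q\in Q_k}a_q .
$$

The weight leaving $q$ is $\gamma_q$, weight is conserved at each $k$, and the total weight is at most $2\Lambda$. The gradient of $F$ at $\theta$ is $g_e=\sum_k\omega_{ke}-C_e$, so $\|g\|_1\le\Lambda$.

Let $\psi(t)=\exp t-1-t$. For a vector $z$ on the vertices, with restriction $z_E$ to the items, define

$$
\Psi(z)=g\cdot z_E+\sum_{u\to v}\omega_{uv}\,\psi(z_v-z_u).
$$

This function has only $O(M)$ terms, but it describes $F$ up to a factor of two in the step length.

**Lemma 6.**

1. *Every $z_E$ has an extension $z$ with $\|z\|_\infty=\|z_E\|_\infty$ and $\Psi(z)=F(\theta+z_E)-F(\theta)$.*
2. *Every $z$ satisfies $F(\theta+z_E/2)-F(\theta)\le\Psi(z)/2$.*

*Proof.* Collecting the linear terms by conservation of weight gives

$$
\Psi(z)=\sum_q\gamma_qz_q-\sum_eC_ez_e+\sum_{u\to v}\omega_{uv}\bigl(\exp(z_v-z_u)-1\bigr). \tag{4}
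$$

For the first claim, set

$$
z_k=\log\frac{\sum_{e\in E_k}b_e\exp z_e}{\sum_{e\in E_k}b_e},\qquad
z_q=\log\frac{Z_q(\theta+z_E)}{Z_q(\theta)} .
$$

These values lie between the extremes of $z_E$. In the last sum of (4), the arcs leaving any one vertex contribute zero in total. The remaining terms equal $F(\theta+z_E)-F(\theta)$.

For the second claim, $\log x\le x-1$ gives

$$
\gamma_q\log\frac{Z_q(\theta+z_E/2)}{Z_q(\theta)}
\le\frac{\gamma_qz_q}2+\sum_{e\in V(q)}a_qb_e\Bigl(\exp\frac{z_e-z_q}2-1\Bigr).
$$

If $(q,e)$ lies in rectangle $k$, then

$$
\exp\frac{z_e-z_q}2\le\tfrac12\exp(z_e-z_k)+\tfrac12\exp(z_k-z_q).
$$

Summing over $q$ and comparing with (4) proves the claim. ∎

We next make $\Psi$ piecewise linear. Let $\eta<1/M$ be a power of $1/2$, let $U=4\Lambda R/\eta$, and assume that the entries of $\theta$ lie in $\eta\mathbb Z$. Choose $\tilde g_e\in\eta\mathbb Z$ within $\eta$ of $g_e$, so that $\|\tilde g\|_1\le2\Lambda$.

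For an arc of weight $\omega$, define a convex piecewise-linear function $h\ge0$ that vanishes on $[-\eta,\eta]$. Its breakpoints are the numbers $t=\pm2^j\eta$ with $j\ge0$ and $|t|\le2R$. On the piece that starts at $t$ and extends away from $0$, its absolute slope is a nonnegative multiple of $\eta$ in

$$
\bigl[\min\{\omega|\psi'(t)|,U\}-2\eta,\ \min\{\omega|\psi'(t)|,U\}\bigr].
$$

Taking running maxima of these slopes ensures convexity and keeps them in these intervals. Put

$$
\tilde\Psi(z)=\tilde g\cdot z_E+\sum_{u\to v}h_{uv}(z_v-z_u),\qquad
\mathcal B=\{z:\|z\|_\infty\le R,\ \theta+z_E\in[0,R]^E\}.
$$

**Lemma 7.** *A minimizer $\hat z$ of $\tilde\Psi$ over $\mathcal B$, with entries in $\eta\mathbb Z$, can be found by two minimum-cost flow computations. They have $O(M\log(R/\eta))$ arcs and integer data polynomial in $M\Lambda R/\eta$. Moreover,*

$$
F(\theta+\hat z_E/4)-F^*\le\tfrac34\bigl(F(\theta)-F^*\bigr)+2M\Lambda R\eta .
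$$

*Proof.* Add a ground vertex $o$ with $z_o=0$. On $\mathcal B$, and up to a constant, $\tilde\Psi$ is a sum of hinges $\kappa(z_v-z_u-b)_+$, with $\kappa\ge0$ and $\kappa,b\in\eta\mathbb Z$. Each $h$ contributes one hinge per breakpoint, and $\tilde g_ez_e$ contributes $|\tilde g_e|(\pm(z_e-z_o)+R)_+$. Enforce each constraint of $\mathcal B$ by a further hinge whose coefficient exceeds the sum of all the coefficients in $\tilde\Psi$. Clipping an infeasible coordinate then strictly lowers the total, so all unconstrained minimizers lie in $\mathcal B$.

A hinge equals $\max_{0\le f\le\kappa}f\,(z_v-z_u-b)$. Minimizing the total is therefore the linear programming dual of a minimum-cost circulation, with an arc $u\to v$ of capacity $\kappa$ and cost $b$ for each hinge. Dividing by $\eta$ makes the data integral.

Compute an optimal circulation. Its residual graph has no negative cycle. Join a new source to all vertices at cost zero. By complementary slackness, the distances from this source, translated so that $z_o=0$, form an optimal $z$. To find the distances, send one unit from the source to every vertex at minimum cost, with capacities too large to bind. The arcs that carry flow lie on shortest paths and reach every vertex, so a graph search finishes the computation.

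For the inequality, let $t$ be a breakpoint and let $t'$ lie between $t$ and $2t$. Then

$$
|\psi'(t'/2)|\le|\psi'(t)|\le|\psi'(t')|. \tag{5}
$$

The right inequality gives $h\le\omega\psi$. Apply part 1 of Lemma 6 to the step from $\theta$ to a minimizer of $F$ in the box. The extension lies in $\mathcal B$, so

$$
\tilde\Psi(\hat z)\le F^*-F(\theta)+MR\eta. \tag{6}
$$

Since $\tilde\Psi(\hat z)\le\tilde\Psi(0)=0$, every arc satisfies

$$
h(\Delta)\le2\Lambda R<(U-2\eta)\eta,\qquad\text{where }\Delta=\hat z_v-\hat z_u .
$$

As $\Delta\in\eta\mathbb Z$, each piece entered between $0$ and $\Delta$ is traversed for a length at least $\eta$. So none of these pieces has its slope capped by $U$. Since $|\Delta|\le2R$, integrating the left inequality of (5) gives

$$
h(\Delta)\ge2\omega\psi(\Delta/2)-\omega\eta-4R\eta .
$$

The two error terms account for the central piece and for the rounding of slopes. Summing over arcs and applying part 2 of Lemma 6 to $\hat z/2$, we obtain

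$$
\tilde\Psi(\hat z)\ge2\Psi(\hat z/2)-7M\Lambda R\eta
\ge4\bigl(F(\theta+\hat z_E/4)-F(\theta)\bigr)-7M\Lambda R\eta .
$$

Together with (6), this proves the lemma. ∎

The resulting algorithm is as follows.

> **Algorithm Global-KL**
>
> *Input:* a choice system of size $s$, a bound $\ell\ge1$ on the total count, an accuracy $\delta\in(0,1/2]$, and approximate margins $\gamma,C\ge0$.
>
> *Parameters:* $\tau=\delta/(8\ell)$, $R=\lceil s\log(s/\tau)\rceil$ and $\Lambda=2\ell+1$. Let $\eta$ be the largest power of $1/2$ not exceeding $\delta/(48M\Lambda R)$.
>
> *Initialization:* $\theta=0$.
>
> *Iteration:* repeat $\lceil4\log(4\Lambda R/\delta)\rceil$ times: compute $\hat z$ as in Lemma 7, and replace $\theta$ by $\theta+\hat z_E/4$ rounded down to $\eta\mathbb Z$.

**Theorem 1.** *Let $A$ be any topology of size $m$, let the source have expected length at most $\ell$, and let $0<\delta\le1/2$. Given the margins to $O(\log(m\ell/\delta))$ binary places, Global-KL returns $\theta$ with*

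$$
D(p_s\|p_\theta)\le\inf_{p\in\mathscr P^*(A)}D(p_s\|p)+\delta .
$$

*It makes $O(\log(m\ell/\delta))$ minimum-cost flow computations on $\tilde O(m)$ arcs and does $\tilde O(m)$ other work. It therefore runs in deterministic time $\tilde O(m^{1+o(1)})$, or in expected time $\tilde O(m)$.*

*The same bounds hold for any choice system of size $m$ and total count at most $\ell$, with the conclusion $\operatorname{ex}_c(\theta)\le\delta$.*

*Proof.* By Lemmas 1 and 5, it suffices to treat a choice system of size $s$. By Lemma 2, restricting to the box costs at most $2\tau\ell=\delta/4$. In the box, $0\le\log Z_q\le2R$. If the margins have total absolute error at most $\delta/(16R)$, it follows that $|F-F_c|\le\delta/8$ there.

The iterates stay in the box, and each rounding costs at most $\Lambda\eta$. By Lemma 7, an iteration multiplies the gap $F(\theta)-F^*$ by at most $3/4$ and adds at most $3M\Lambda R\eta$. The initial gap is at most $\Lambda R$, so the final gap is at most $\delta/4+12M\Lambda R\eta\le\delta/2$. Altogether,

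$$
\operatorname{ex}_c(\theta)\le\delta/4+2(\delta/8)+\delta/2=\delta .
$$

Each network takes $\tilde O(s)$ arithmetic operations to build. The weights $\omega$ are obtained from exponentials by sums, products and quotients of nonnegative numbers. The capped slopes and the gradient have polynomial magnitude and are needed only to within $O(\eta)$. Floating-point numbers with $O(\log(s\ell/\delta))$-bit mantissas and exponents therefore suffice. ∎

The weights of the automaton are given by the formulas in the proof of Lemma 1. By Lemma 5, their logarithms can be evaluated to inverse-polynomial accuracy in time $\tilde O(m)$.

### 4.3 Arbitrary sources

Set $K=\min(n^2,m)$ if $A$ is backoff-complete, and $K=n^2$ otherwise.

**Theorem 2.** *Let the source strings have length at most $\ell$, and let $\delta,\beta\in(0,1/2]$. From*

$$
N=\tilde O\Bigl(\frac m\delta+\frac K{\delta^2}\Bigr)
$$

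*independent samples, one can compute $p\in\mathscr P^*(A)$ such that $\mathcal E(p)\le\ell\delta$ with probability at least $1-\beta$. The computation takes time $\tilde O(m+N\ell)$, plus calls to Global-KL on systems of total size $O(m)$.*

*Proof.* We prove the bound $O(\ell\delta)$, after which $\delta$ can be rescaled. Divide all counts by $\ell$. Then $c$ is the mean of a random nonnegative vector of total mass at most $1$, and the empirical counts $\hat c$ are the average of $N$ independent copies. The same holds in each local system. Put $\tau=\delta/m$, $G=\log(m/\tau)$ and $\kappa=\delta/(2\log m)\le1/2$.

If $f$ takes values in $[0,B]$, one sample's contribution lies in $[0,B]$ and has variance at most $B\,c\cdot f$. By Bernstein's inequality, with probability at least $1-2\exp(-t)$,

$$
|\hat c\cdot f-c\cdot f|\le\sqrt{\frac{2Bt\,(c\cdot f)}N}+\frac{2Bt}{3N}. \tag{7}
$$

For a finite class $\mathcal F$ of such functions, it follows that with probability at least $1-\beta'$ all its members satisfy

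$$
|\hat c\cdot f-c\cdot f|\le\kappa\,c\cdot f+a, \tag{8}
$$

where $a=B\log(2|\mathcal F|/\beta')/(\kappa N)$. If $f$ and $f'$ both satisfy (8), and $\hat c\cdot f\le\hat c\cdot f'+a'$ with $a'\ge0$, then rearranging gives

$$
c\cdot f\le(1+4\kappa)\,c\cdot f'+4a+2a'. \tag{9}
$$

**Any topology.** The estimator has three steps.

1. Run Global-KL to find $\hat\theta$ with $\operatorname{ex}_{\hat c}(\hat\theta)\le\delta$.
2. Set $v_q=\log\bigl((\hat\gamma_q+\tau)/Z_q(\hat\theta)\bigr)$. Round $v$ to $v'$ by Lemma 2, applied in the reverse system.
3. Output $p_\theta$, where $\theta_e=\log\bigl((\hat C_e+\tau)/W_e(v')\bigr)$.

Computing these logarithms to within $\tau$ changes losses by $O(\tau)$, which we may ignore.

Since $I(\hat\gamma\|\hat\gamma+\tau)\le n\tau\le\delta$, Lemma 3 for $\hat c$ gives $\overline{\operatorname{ex}}_{\hat c}(v)\le2\delta$. Hence $\overline{\operatorname{ex}}_{\hat c}(v')\le3\delta$.

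The vector $v'$ lies in the grid $(\tau\mathbb Z\cap[0,nG])^Q$. This grid has $\exp(O(nG))$ points, and their reverse losses are $O(nG)$. With $N=\tilde O(n^2/\delta^2)$, all these losses satisfy (8) with $a=\delta$, except with probability $\beta/2$. By Lemma 2, some grid point has true reverse excess at most $3\tau$. Comparison with zero scores shows that its expected loss is at most $\log n+3\tau$. So (9) gives $\overline{\operatorname{ex}}_c(v')=O(\delta)$.

Lemma 3 for $c$ now gives

$$
\operatorname{ex}_c(\theta)\le\overline{\operatorname{ex}}_c(v')+I(C\,\|\,\hat C+\tau).
$$

Apply (7) to the indicator of each item, with $t=\log(4m/\beta)$ and $N\ge4t/\tau=\tilde O(m/\delta)$. Except with probability $\beta/2$, every $e$ satisfies $|\hat C_e-C_e|\le\sqrt{C_e\tau/2}+\tau/6$. This implies

$$
\hat C_e+\tau\ge\tfrac12(C_e+\tau),\qquad(\hat C_e+\tau-C_e)^2\le3\tau(C_e+\tau).
$$

Since $x\log(x/y)-x+y\le(x-y)^2/y$, we get $I(C\|\hat C+\tau)\le6m\tau=6\delta$. Thus $\mathcal E(p_\theta)=\ell\operatorname{ex}_c(\theta)=O(\ell\delta)$.

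**Backoff-complete topology.** It remains to show that $\tilde O(m/\delta^2)$ samples suffice, since we may use whichever estimator needs fewer. In each local system, run Global-KL on the empirical counts with accuracy $\tau$, and round the result by Lemma 4. By (3), the resulting model $p$ has empirical loss within $4n\tau\le4\delta$ of the infimum.

Apply (8), with $\beta'=\beta/(2n)$, to the two classes of Lemma 4 at each state. Sum these inequalities and use (3). With probability at least $1-\beta$, the loss of every model assembled from rounded local scores satisfies (8) with

$$
a=\tilde O\Bigl(\frac{\sum_rs_r}{\kappa N}\Bigr).
$$

This is at most $\delta$ for $N=\tilde O(m/\delta^2)$. Rounding near-optimal local scores for the true counts gives one such model whose expected loss is within $4\delta$ of the infimum. The infimum is at most $F_c(0)\le\log m$. Now (9) gives $\mathcal E(p)=O(\ell\delta)$. ∎

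## 5 Lower bounds

The counting method of [1] uses the next-symbol probabilities of the source as well as its samples, so we prove the lower bounds for this stronger access. A *query* returns either a sample with all the next-symbol distributions along it, or the next-symbol distribution at a prefix chosen by the algorithm. A prefix of probability zero returns a fixed error symbol.

We begin with two families of distributions $c^\sigma$ on pairs, indexed by $\sigma\in\{-1,1\}^k$ and depending on $0<\xi\le1/2$.

**Family I.** There is one context and $2k$ items. With $w=1/(2k)$, items $2i-1$ and $2i$ have masses $(1-\sigma_i\xi)w$ and $(1+\sigma_i\xi)w$. This is the standard hard family for distribution estimation.

**Family II.** The items are $a_0,\dots,a_k$ and $b_1,\dots,b_k$. Put $w=1/(200k^2)$. For each $i=1,\dots,k$ there are three contexts, and in each the source always chooses the same item.

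| Menu | Item chosen | Mass |
|---|---|---|
| $\{a_{i-1},a_i\}$ | $a_i$ | $(1-2kw)/k$ |
| $\{a_0,b_i\}$ | $a_0$ | $(1-\sigma_i\xi)w$ |
| $\{b_i,a_k\}$ | $b_i$ | $(1+\sigma_i\xi)w$ |

The first row drives the scores of $a_0$ and $a_k$ far apart. The other two pull $b_i$ toward opposite ends of this range, and the small bias $\sigma_i\xi$ decides which end is better.

**Lemma 8.** *In each family, scores $\theta$ determine a guess $\hat\sigma$ such that $\operatorname{ex}_{c^\sigma}(\theta)\ge\alpha\,\mathrm{err}$, where $\mathrm{err}$ is the fraction of wrong signs. In Family I, $\alpha=\xi^2/2$. In Family II, $\alpha=\xi/800$, provided that $k\ge8$ and $\xi\ge\exp(-k/4)$.*

*Proof.* In Family I, guess according to which of items $2i-1$ and $2i$ has the larger score. The excess is a KL divergence. By the chain rule and Pinsker's inequality, each wrong sign contributes at least $(1/k)\cdot2(\xi/2)^2$.

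In Family II, write

$$
\operatorname{sp}(y)=\log(1+\exp y),\qquad T=\theta_{a_k}-\theta_{a_0},\qquad t_i=\theta_{b_i}-\theta_{a_0}.
$$

Guess $\hat\sigma_i=1$ exactly when $t_i>T/2$.

Suppose $T\le k$. By convexity, the first row contributes at least $0.99\operatorname{sp}(-1)>0.3$. The scores $\theta_{a_i}=3i$ and $\theta_{b_i}=3k/2$ have total loss at most $\operatorname{sp}(-3)+0.02<0.1$. So the excess exceeds $0.2\ge\alpha$.

Suppose $T>k$. The terms involving $b_i$ are $w$ times

$$
(1-\sigma_i\xi)\operatorname{sp}(t_i)+(1+\sigma_i\xi)\operatorname{sp}(T-t_i).
$$

Let $\sigma_i=1$ be guessed wrongly, so that $t_i\le T/2$. Since $\operatorname{sp}(y)\ge y$, the expression is at least $T+\xi(T-2t_i)\ge T$. Since $\operatorname{sp}(y)\le y+\exp(-y)$, moving $t_i$ to $3T/4$ makes it at most

$$
T-\xi T/2+2\exp(-T/4)\le T-\xi T/4 .
$$

The case $\sigma_i=-1$ is symmetric. These moves affect disjoint terms, so each wrong sign adds at least $w\xi k/4=\xi/(800k)$ to the excess. ∎

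**Theorem 3.** *There is an absolute constant $\zeta>0$ with the following property. Let $m\ge n\ge1/\zeta$ and $K=n^2$. Suppose that*

$$
\exp(-\zeta\sqrt K)\le\delta\le\zeta,\qquad \ell\ge\zeta^{-1}\log(m/\delta).
$$

*Then there is a topology $A$ with at most $n$ states and size at most $m$ for which the following holds. Any algorithm that, for every source with strings of length at most $\ell$, outputs $p\in\mathscr P^*(A)$ with $\mathcal E(p)\le\ell\delta$ with probability at least $0.9$, must make*

$$
\Omega\Bigl(\frac m\delta+\frac K{\delta^2}\Bigr)
$$

*queries in the worst case. The same holds with $K=\min(n^2,m)$ and $A$ backoff-complete.*

*Proof.* Family I gives the first term and Family II the second. We take whichever topology gives the larger bound.

**Topologies.** We make the contexts into states and the items into transitions with distinct labels. A state *hides* an item by carrying a dummy transition with the same label. We arrange that the items visible from each context are exactly its menu.

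Family I needs one state and no failure transitions, so we can take $k=\Theta(m)$.

For a backoff-complete version of Family II, let a root carry all the items. Let each context fail to the root and hide the items outside its menu. This uses $O(k)$ states and has size $O(k^2)$.

For a general version, let $r_1$ carry $a_0$ and $a_1$. For $2\le i\le k$, let $r_i$ fail to $r_{i-1}$, carry $a_i$, and hide $a_{i-2}$ if $i\ge3$. The items visible from $r_i$ are $a_0,a_{i-1},a_i$. Let a further state $r'_i$ fail to $r_k$ and carry $b_i$. Each menu is now contained in the set of at most four items visible from one of these states. Its context is a new state that fails there and hides the extra items. This has size $O(k)$.

In both versions we can take $k=\Theta(\sqrt K)$.

Finally, add an initial state with no failure transitions into or out of it. It has loops labeled $0$ and $1$, a transition labeled $\#_q$ to each context $q$, and a transition labeled $\dashv$ to the final state. All items and dummies lead back to the initial state. This preserves backoff-completeness.

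**Sources.** Let $f$ map $\{0,1\}^b$ to pairs. The source $p_f$ emits a uniformly random seed $u\in\{0,1\}^b$. If $f(u)=(q,e)$ and $e$ has label $x$, it then emits $j$ copies of $\#_qx$, followed by $\dashv$. We take $b=O(\log(m/\delta))$ as specified below, and $j=\lfloor(\ell-b-1)/2\rfloor\ge\ell/4$. Let $c_f$ be the distribution of $f(u)$.

By Lemma 1, the output of the algorithm can be replaced by some $p_\theta$, chosen without reference to the source, at an additional cost of at most $\ell\delta$. The initial state has its own scores and contributes nonnegative excess. Deleting the dummies cannot raise the loss. It also leaves the infimum unchanged, since their scores may tend to $-\infty$. Restricting $\theta$ to the items, we conclude that success of the algorithm implies

$$
\operatorname{ex}_{c_f}(\theta)\le2\ell\delta/j\le8\delta .
$$

**Reduction to samples.** Draw $\sigma$ uniformly, and draw the values of $f$ independently from $c^\sigma$. The answer to a query depends on at most one value of $f$. An algorithm making $N$ queries can therefore be simulated from $N$ independent draws from $c^\sigma$.

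Let $\kappa=\delta/(2\log m)$. Every positive mass of $c^\sigma$ is at least $w/2=\Omega(m^{-2})$. By Chebyshev's inequality and a union bound, some $b=O(\log(m/\delta))$ ensures that $|c_f-c^\sigma|\le\kappa c^\sigma$ on all pairs with probability at least $0.99$.

Apply (9) with $\hat c=c_f$, $a=0$ and $a'=8\delta$, and use $\inf F_{c^\sigma}\le\log m$. This gives $\operatorname{ex}_{c^\sigma}(\theta)\le18\delta$ with probability at least $0.89$.

Choose $\xi$ so that $\alpha=180\delta$ in Lemma 8. For small enough $\zeta$, we have $\xi\le1/2$ and the hypotheses of that lemma hold. Then $\mathrm{err}\le0.1$ with probability at least $0.89$, and so $\mathbb E[\mathrm{err}]\le0.21$.

We finish by Assouad's argument [22]. If $\sigma$ and $\sigma'$ differ in one sign, then

$$
D(c^\sigma\|c^{\sigma'})=2w\xi\log\frac{1+\xi}{1-\xi}\le8w\xi^2 .
$$

Suppose $N\le1/(16w\xi^2)$. By Pinsker's inequality, the laws of $N$ draws are at total variation distance at most $1/2$. Each sign is then guessed wrongly with probability at least $1/4$, which contradicts $\mathbb E[\mathrm{err}]\le0.21$.

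Hence $N>1/(16w\xi^2)$. This is $\Omega(m/\delta)$ for Family I and $\Omega(K/\delta^2)$ for Family II. ∎

## 6 Summary and discussion

For every deterministic topology with failure transitions, the minimum KL divergence can be approached to high accuracy in time almost linear in the compact size of the automaton. For backoff-complete topologies, Corollary 1 also shows that the stationary points found in [1] are global optima of the problem posed there. This justifies the assumption behind the perplexity bound of that paper.

Backoff-completeness does affect the amount of data required. At a fixed small error per symbol, $\tilde O(m)$ samples suffice for every backoff-complete topology, while some general topologies need $\Omega(m^2)$.

The sample bounds match up to logarithmic factors in the worst case over topologies, within the range of $\delta$ and $\ell$ in Theorem 3. Particular topologies may need fewer samples. The running times rely on theoretical flow algorithms, and we have not evaluated them experimentally. Choosing the topology remains a separate problem.
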